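# The Distribution of Expected Prediction Error Across Tasks Can Be Estimated for Any Algorithm with Bounded Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A benchmark reports one cross-validation score per data set. Each score is the expected prediction error (EPE) plus a noise of unknown law, and even the variance of that noise has no universally unbiased estimator based on the cross-validation errors. We show that the distribution of EPE across tasks can nevertheless be recovered. Consider $M$ tasks drawn independently from an arbitrary population, $n$ i.i.d. examples per task, a loss in $[0,1]$, and any algorithm trained on a fraction $1-1/K$ of the examples. For fixed $K$, we estimate this distribution in Wasserstein distance at the rate $\tau/\sqrt{\min(n,\log M)}+1/\sqrt M$. Here $\tau$ is a known bound on the $L^4$ deviation of a hold-out score, and $\tau=1$ is always valid. The rate is minimax in the worst case over algorithms. The same construction calibrates the coverage of error bars, on average over tasks, without observing any true EPE. It rests on the fact that overlapping subsamples, combined with signed weights, act in expectation like many independent data sets. Recovery is impossible in general from the errors of a single run, and also when $K>\sqrt n$.

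**Keywords:** cross-validation, expected prediction error, deconvolution, minimax rates, comparison of algorithms across data sets

## 1. Introduction

When two learning algorithms are compared on a collection of data sets, the observed differences mix two things: real differences in expected prediction error (EPE), and the sampling noise of cross-validation. One would like to separate them. On what fraction of tasks is the first algorithm really better? How often do the reported error bars contain the truth?

Bengio and Grandvalet (2004) identified the obstacle. The variance of K-fold cross-validation has no universally unbiased estimator based on the vector of test errors. A data set yields one realization of that vector, and, as they point out, splitting the data again does not yield an independent one. The questions above look harder still, since they involve the whole law of the noise. This law changes from task to task and depends on the quantity being estimated.

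Later work has mostly restricted the algorithm or changed the problem. Under stability or dominance conditions, cross-validation is asymptotically normal (Austern and Zhou, 2020; Bayle et al., 2020; O'Connell and Speiser, 2026). Bates et al. (2024) estimate a mean squared error by nested cross-validation. Fuchs et al. (2013) give an unbiased variance estimator when the data can hold two disjoint training and test experiments. Without such restrictions, Luo and Barber (2024) prove that valid black-box tests about the EPE of one task have little power unless the data set is many times larger than the training set. With several data sets, Demšar (2006) applies rank tests to the noisy scores. Corani et al. (2017) do estimate the distribution of true differences, but within a parametric model whose between-fold correlation is set by the heuristic of Nadeau and Bengio (2003).

The closest rigorous results assume that the noise is known or replicated. If each task supplies $n$ independent Bernoulli trials, the distribution of success probabilities can be recovered at optimal rates (Tian et al., 2017; Vinayak et al., 2019). This covers classifiers that ignore their training data. Deconvolution with an unknown noise law typically uses independent repeated measurements (Delaigle et al., 2008). In K-fold cross-validation, a data set holds only one independent training and test experiment, and one Bernoulli trial per task identifies nothing beyond the mean.

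We show that neither a noise model nor independent replications are needed. Let the loss lie in $[0,1]$, and let $M$ independently drawn tasks supply $n$ i.i.d. examples each. For fixed $K$, the minimax Wasserstein error for the distribution of EPE, in the worst case over algorithms, is of order

$$
\frac{\tau}{\sqrt{\min(n,\log M)}}+\frac1{\sqrt M}. \tag{1}
$$

Here $\tau$ is a known bound on the $L^4$ deviation of the score, and the choice $\tau=1$ assumes nothing about the algorithm or the tasks. When $\tau$ is of order $n^{-1/2}$, (1) is the rate for independent Bernoulli trials. The unknown dependence between test errors then costs only a constant factor. We know of no earlier consistency result for arbitrary algorithms.

These results determine what the data can reveal. The dependence on $M$ is logarithmic, as in Gaussian deconvolution (Dedecker and Michel, 2013), and our constants are large. We do not claim that the estimator is ready for present benchmarks.

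Section 2 sets up the problem and the resampling scheme, and Section 3 shows how that scheme imitates independent replications. Sections 4–6 establish (1). Section 7 treats error bars. Section 8 examines special cases, including two in which recovery fails.

## 2. General Framework

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

### 2.1 Performance on One Task and Across Tasks

A *task* is a distribution $P$ on a space $\mathcal Z$ of examples. An algorithm $A$ maps a training set to a predictor, which is assessed by a loss $L$ with values in $[0,1]$. Both are measurable and otherwise arbitrary. Let $n=Km$ with $K\ge2$. K-fold cross-validation on $n$ i.i.d. examples is unbiased for the EPE at training size $n-m$,

$$
\mu(P)=E[L(A(D),z)],\qquad (D,z)\sim P^{n-m}\times P.
$$

Tasks $P_1,\dots,P_M$ are drawn independently from an unknown population $\rho$, and we observe one i.i.d. sample from each. Our target is the distribution function

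$$
G(x)=\rho\{P:\mu(P)\le x\}.
$$

The error of an estimate is $\|\widehat G-G\|_1=\int_0^1|\widehat G(x)-G(x)|\,dx$. Between two distributions on $[0,1]$ this is the Wasserstein distance, that is, the largest difference between their expectations of a 1-Lipschitz function.

### 2.2 Scores and Spare Examples

We divide the sample of a task into $r$ *working* examples and $s$ *spare* examples, with $1\le s\le r$. A *score* is a measurable function $S:\mathcal Z^r\to[0,1]$. Its mean under $P^r$ is written $\mu$, and its *spread* is $(E|S-\mu|^4)^{1/4}$. The spread never exceeds 1. Two scores have mean $\mu(P)$:

- **The half-block score**, for $m\ge2$. Train on $n-m$ examples, average the loss over $\lceil m/2\rceil$ others, and keep the last $s=\lfloor m/2\rfloor$ as spares. This uses exactly the $n$ examples of K-fold cross-validation.
- **The cross-validation score.** Let $S$ be the K-fold estimate itself, with $r=n$, and keep $s=m$ additional examples as spares.

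In both cases

$$
r/s\le3K,\qquad s\ge m/3. \tag{2}
$$

To compare two algorithms, use $(1+S^{A_1}-S^{A_2})/2$ as the score. Randomized algorithms are covered by attaching an independent seed to every example.

### 2.3 The Swap Chain

Choose an integer $1\le\ell\le s$ and put $k=\lfloor s/\ell\rfloor$. Let $X_0$ be the $r$-tuple of working examples. For $t=1,\dots,\ell$, obtain $X_t$ from $X_{t-1}$ by overwriting a uniformly random set of $k$ positions with $k$ spare examples not used before. Write $S_t=S(X_t)$.

Every $X_t$ shares at least $r-s$ examples with $X_0$, so the scores $S_0,\dots,S_\ell$ may be strongly dependent. Our estimator of $G$ uses only these numbers.

## 3. Structure of the Swap Chain

Fix $P$. The sequence $(X_t)$ is a stationary Markov chain. Let $R$ be its transition operator on complex $L^2(P^r)$, and let $\Pi f=E[f]\mathbf 1$ be the projection on constants. We identify a bounded function with the operator of multiplication by it. For $0\le t_1\le\dots\le t_p\le\ell$, the Markov property gives

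$$
E[f_0(X_0)f_1(X_{t_1})\cdots f_p(X_{t_p})\mid X_0]
=\big(f_0R^{t_1}f_1R^{t_2-t_1}\cdots R^{t_p-t_{p-1}}f_p\mathbf 1\big)(X_0). \tag{3}
$$

A *word* is a product of factors $R$ and of functions bounded by 1 in modulus. Its *length* is the number of factors $R$. The *weight* of a linear combination of words is the sum of the moduli of its coefficients, or their integral for a continuous combination. By (3), a combination of words of length at most $\ell$, applied to $\mathbf 1$, has a conditionally unbiased estimator bounded by its weight.

Drawing an independent data set corresponds to applying $\Pi$, so we approximate $\Pi$ by short words. Set

$$
g=k/r,\qquad d=\lceil5/\sqrt g\rceil,\qquad J=\lfloor\ell/d\rfloor,\qquad
Q=\frac{\mathsf T_d(R+gI)}{\mathsf T_d(1+g)},
$$

where $\mathsf T_d$ is the Chebyshev polynomial of degree $d$. Since $k\ge s/(2\ell)$ and $5\le d\le6/\sqrt g$, we have

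$$
J+1\ge\tfrac19\sqrt{s\ell/r},\qquad J\le\ell/5,\qquad 8\cdot5^d\le8^d. \tag{4}
$$

The definition of $Q$ is classical Chebyshev acceleration (Golub and Varga, 1961). Quantum walks exploit the same square-root saving (Magniez et al., 2011). In statistics, signed combinations along a chain of perturbed samples appear in simulation-extrapolation (Cook and Stefanski, 1994) and in bootstrap chains (Koltchinskii, 2022).

**Lemma 1** *For every $P$ and $j\ge0$, $\|Q^j-\Pi\|\le16^{-j}$. Moreover, $Q^j$ is a polynomial in $R$ of degree $jd$ and weight at most $5^{jd}$, whose coefficients do not depend on $P$.*

**Proof**
Decompose $L^2(P^r)$ into its orthogonal ANOVA components, indexed by subsets of positions (Efron and Stein, 1981). Integrating out a set of positions annihilates the components that meet it and fixes the others. Thus $R$ acts on each component as multiplication by the probability that the overwritten set misses its index set. For a nonempty index set, this probability lies in $[0,1-g]$.

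Now $|\mathsf T_d|\le1$ on $[g,1]$, whereas

$$
\mathsf T_d(1+g)\ge\tfrac12(1+\sqrt g)^d\ge\tfrac12\,2^{d\sqrt g}\ge16.
$$

Hence $Q$ fixes constants and has norm at most $1/16$ on their orthogonal complement. This proves the first claim.

The polynomial $2(x+g)$ has weight at most 4. The recurrence $\mathsf T_{i+1}(y)=2y\mathsf T_i(y)-\mathsf T_{i-1}(y)$ therefore bounds the weight of $\mathsf T_d(x+g)$ by $5^d$. Weights are submultiplicative, which proves the second claim.

Q.E.D.

Replacing each $\Pi$ in a long product by the same power of $Q$ would lose a logarithmic factor. Instead, we expand each $\Pi$ in a series and truncate the product by total length. This is an operator version of a device of Sherstov (2013).

**Theorem 2** *Let $1\le b\le J/4$ be an integer. There are real numbers $w(t)$, indexed by $0\le t_1\le\dots\le t_b\le\ell$ and depending only on $(r,s,\ell,b)$, such that $\sum_t|w(t)|\le9^\ell$ and*

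$$
\Big|E\sum_tw(t)\,f_0(X_0)\prod_{i=1}^bf_i(X_{t_i})-\prod_{i=0}^bE[f_i(X_0)]\Big|\le2^{-J/2}
$$

*for every $P$ and all measurable complex functions with $|f_i|\le1$.*

**Proof**
The product of expectations is the mean of $f_0\Pi f_1\cdots\Pi f_b\mathbf 1$. Write $\Pi=\sum_{j\ge0}\Delta_j$, with $\Delta_0=I$ and $\Delta_j=Q^j-Q^{j-1}$. Lemma 1 gives $\|\Delta_j\|\le17\cdot16^{-j}$ for $j\ge1$, so $\sum_{j\ge0}2^j\|\Delta_j\|<4$.

Expand the product and keep the terms with $j_1+\dots+j_b\le J$. The discarded terms have total norm at most $2^{-J}4^b\le2^{-J/2}$. The retained words have length at most $Jd\le\ell$, so (3) converts them into the stated sum.

By (4), $\Delta_j$ has weight at most $2\cdot8^{-j}8^{jd}$ for $j\ge1$. The retained weight is therefore at most $8^\ell(9/7)^b$. This is at most $9^\ell$, because $b\le\ell/20$.

Q.E.D.

Take $\ell=s$, with $\sqrt n/K$ large. By (2) and (4), one data set then imitates a number of independent data sets of order $\sqrt n/K$, as far as expectations of bounded products are concerned. A variance involves only $b=1$. Recovering a distribution requires the number of replications to grow.

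## 4. A Nearly Unbiased Estimator of the Step Function at EPE

Since $G(x)$ is the average of $1_{\mu\le x}$ over tasks, we now estimate this step function from one data set. We begin with $e^{iu\mu}$. The error should scale with the spread, which may be much smaller than the range of $S$. We therefore use an identity that needs no centering at the unknown $\mu$.

Let $V=\Pi S-S\Pi$. This is the integral operator with kernel $S(y)-S(x)$. It satisfies $(S+V)\mathbf 1=\mu\mathbf 1$, and consequently

$$
e^{iu(S+V)}\mathbf 1=e^{iu\mu}\mathbf 1. \tag{5}
$$

Fix $\tau\in(0,1]$. Put $V_0=0$ and, for $j\ge1$,

$$
v_j=\frac{4^{-j}}{\tau},\qquad
V_j=\frac{e^{-iv_jS}Q^je^{iv_jS}-e^{iv_jS}Q^je^{-iv_jS}}{2iv_j},\qquad
W_j=V_j-V_{j-1}.
$$

**Lemma 3** *The operator $W_j$ is a combination of words of length at most $jd$, with weight at most $2\tau\,2^{-j}8^{jd}$. If the spread is at most $\tau$, then*

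$$
V=\sum_{j\ge1}W_j,\qquad\sum_{j\ge1}2^j\|W_j\|\le15\tau.
$$

**Proof**
By Lemma 1, $V_j$ has weight at most $\tau4^j5^{jd}$. The first claim follows from (4).

Replacing $Q^j$ by $\Pi$ changes $V_j$ by at most $16^{-j}/v_j=\tau4^{-j}$ in norm. The resulting operator has kernel $\sin(v_jY)/v_j$, where $Y(x,y)=S(y)-S(x)$. Under $P^r\times P^r$ we have $\|Y\|_4\le2\tau$. As $|a-\sin a|\le a^2/2$, the Hilbert–Schmidt distance from this operator to $V$ is at most

$$
\tfrac12v_j\|Y\|_4^2\le2\tau4^{-j}.
$$

Thus $\|V_j-V\|\le3\tau4^{-j}$. This also holds for $j=0$, since $\|V\|\le\|Y\|_2\le2\tau$. Hence $V_j\to V$ and $\|W_j\|\le15\tau4^{-j}$.

Q.E.D.

**Lemma 4** *There is a continuous function $F_u$ of $(u,S_0,\dots,S_\ell)$, determined by $(r,s,\ell,\tau)$, such that for all real $u$,*

$$
|F_u-e^{iuS_0}|\le8^\ell\big(e^{2\tau|u|}-1\big). \tag{6}
$$

*If the spread is at most $\tau$, then also*

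$$
E\big|E[F_u\mid X_0]-e^{iu\mu}\big|\le2^{-J}\big(e^{15\tau|u|}-1\big). \tag{7}
$$

**Proof**
Let $\Sigma_p=\{\lambda\in[0,1]^{p+1}:\sum_i\lambda_i=1\}$, with its usual measure of total mass $1/p!$. Consider the series

$$
e^{iuS}+\sum_{p\ge1}(iu)^p\sum_{j_1,\dots,j_p\ge1}\int_{\Sigma_p}
e^{iu\lambda_0S}W_{j_1}e^{iu\lambda_1S}\cdots W_{j_p}e^{iu\lambda_pS}\,d\lambda. \tag{8}
$$

Let $B_u$ consist of the first term and the finitely many terms with $j_1+\dots+j_p\le J$. Its words have length at most $\ell$, and all their functions are of the form $e^{iaS}$ with $a$ real. Replace each word by the corresponding product in (3). This defines $F_u$, and $E[F_u\mid X_0]=(B_u\mathbf 1)(X_0)$.

By Lemma 3, the retained terms of order $p$ have weight at most $8^{Jd}(2\tau|u|)^p/p!$. Summing over $p\ge1$ gives (6).

If the spread is at most $\tau$, then (8) is the Dyson expansion of $e^{iu(S+V)}$, with $\sum_jW_j$ substituted for each $V$. The factors $e^{iu\lambda_iS}$ are unitary. Each discarded term has $2^{j_1+\dots+j_p-J}\ge1$, so

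$$
\|e^{iu(S+V)}-B_u\|
\le2^{-J}\sum_{p\ge1}\frac{|u|^p}{p!}\Big(\sum_j2^j\|W_j\|\Big)^p
\le2^{-J}\big(e^{15\tau|u|}-1\big).
$$

Apply this to $\mathbf 1$, use (5), and bound the $L^1$ norm by the $L^2$ norm.

Q.E.D.

We pass to the step function by Fourier inversion with a band-limited kernel, as in kernel deconvolution (Stefanski and Carroll, 1990).

**Theorem 5** *Let $1\le\ell\le s\le r$ and $0<\tau\le1$. There is a real function $H(x)=H(x;S_0,\dots,S_\ell)$, determined by $(r,s,\ell,\tau)$, with the following properties.*

1. *$|H(x)|\le9^\ell$ for all $x$, and $H(x)=1_{S_0\le x}$ when $|x-S_0|>\ell\tau$.*
2. *For an absolute constant $C_0$, and for every score and task with spread at most $\tau$,*

$$
E\int_{\mathbb R}\big|E[H(x)\mid X_0]-1_{\mu\le x}\big|\,dx\ \le\ \delta:=C_0\,\tau\sqrt{\frac r{s\ell}}. \tag{9}
$$

**Proof**
By (4), it suffices to obtain the bound $C\tau/(J+1)$ in (9). If $J=0$, take $H(x)=1_{S_0\le x}$. The error is then $E|S_0-\mu|\le\tau$.

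Suppose $J\ge1$. Let $\Phi$ be the distribution function whose density is proportional to $(\sin(x/4)/x)^4$. It has a finite first absolute moment, and its characteristic function $\kappa$ vanishes outside $[-1,1]$. Put $U=J/(45\tau)$. On the window $|x-S_0|\le J\tau$, define

$$
H(x)=\Phi(U(x-S_0))-\operatorname{Re}\frac1{2\pi}\int_{-U}^U\kappa(u/U)\,e^{-iux}\,\frac{F_u-e^{iuS_0}}{iu}\,du. \tag{10}
$$

Outside the window, set $H(x)=1_{S_0\le x}$.

For $a>0$, the function $(e^{au}-1)/u$ increases on $u>0$, so

$$
\frac1{2\pi}\int_{-U}^U\frac{e^{a|u|}-1}{|u|}\,du\le\frac{e^{aU}}\pi. \tag{11}
$$

With (6), this gives $|H|\le1+8^\ell e^{2J/45}/\pi\le9^\ell$. Property 1 follows.

If $F_u$ is replaced by $e^{iu\mu}$, Fourier inversion shows that the right side of (10) becomes $\Phi(U(x-\mu))$. The window depends only on $X_0$. Thus (7) and (11) give

$$
E\sup_{|x-S_0|\le J\tau}\big|E[H(x)\mid X_0]-\Phi(U(x-\mu))\big|\le2^{-J}e^{J/3}\le2^{-J/2}.
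$$

The left side of (9) is therefore bounded by the sum of three terms:

- The error just estimated, integrated over the window, contributes at most $2J\tau2^{-J/2}$.
- Smoothing contributes at most $\int|\Phi(U(x-\mu))-1_{\mu\le x}|\,dx\le C/U$.
- The region outside the window contributes $E(|S_0-\mu|-J\tau)_+\le E(S_0-\mu)^2/(4J\tau)$.

Each is at most $C\tau/J$.

Q.E.D.

Bound (9) holds conditionally on the working examples. It therefore also applies to quantities that involve both the data and the truth.

**Corollary 6** *Let $\Psi:\mathcal Z^r\times[0,1]\to\mathbb R$ be bounded, measurable and 1-Lipschitz in its second argument. If the spread is at most $\tau$, then*

$$
\widehat\Psi=\Psi(X_0,1)-\int_0^1\partial_x\Psi(X_0,x)\,H(x)\,dx
$$

*satisfies $|E\widehat\Psi-E\Psi(X_0,\mu)|\le\delta$.*

**Proof**
With $1_{\mu\le x}$ in place of $H(x)$, the formula equals $\Psi(X_0,\mu)$. Condition on $X_0$ and apply (9).

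Q.E.D.

For example, the mean absolute error of any $[0,1]$-valued estimator of EPE based on the working examples can itself be estimated with bias at most $CK/\sqrt n$. This follows by taking $\ell=s$ and $\tau=1$, and it holds for every algorithm and task.

## 5. The Distribution of EPE Can Be Estimated

A single $H$ may be very noisy, but its noise averages out across tasks. Run one swap chain on each task, with

$$
\ell=\min\{s,\lceil(\log M)/18\rceil\}, \tag{12}
$$

and let $H_j$ be the function obtained on task $j$. This choice ensures that $9^\ell\le9M^{1/8}$. Define $\widehat G=M^{-1}\sum_{j=1}^MH_j$.

**Theorem 7** *Let $K,m,M\ge2$ and $0<\tau\le1$, and use either score of Section 2.2. For every algorithm, every loss in $[0,1]$, and every population whose tasks have spread at most $\tau$,*

$$
E\|\widehat G-G\|_1\le C\left[\tau\left(\frac K{\sqrt n}+\sqrt{\frac K{\log M}}\right)+\frac1{\sqrt M}\right].
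$$

*With $\tau=1$, the bound holds for every population.*

**Proof**
Averaging (9) over $\rho$ gives $\|E\widehat G-G\|_1\le\delta$.

For the fluctuations, write $H(x)=1_{S_0\le x}+H^\circ(x)$. The first term contributes at most $1/(2\sqrt M)$ to $E\|\widehat G-E\widehat G\|_1$. The second is bounded by $2\cdot9^\ell$ and vanishes outside an interval of length $2\ell\tau$. By independence of the tasks and the Cauchy–Schwarz inequality, it contributes at most

$$
\Big(\frac1ME\int_0^1H^\circ(x)^2\,dx\Big)^{1/2}
\le2\cdot9^\ell\sqrt{\frac{2\ell\tau}M}
\le\frac1{\sqrt M}+\frac{2\ell\tau\,81^\ell}{\sqrt M}.
$$

The last term is at most $162\,\ell\tau M^{-1/4}$. This is at most $C\tau/\sqrt\ell\le C\delta$, because $\ell^{3/2}M^{-1/4}$ is bounded and $s\le r$. Finally, (2) and (12) give $\delta\le C\tau(K/\sqrt n+\sqrt{K/\log M})$.

Q.E.D.

The function $\widehat G$ need not be monotone. Replacing it by a nearest distribution function at most doubles the error. With the half-block score, the procedure needs only $O(\log M)$ model fits per task.

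## 6. No Estimator Has a Better Rate for Fixed K

The lower bound applies to estimators that see all the examples, know the algorithm, and may refit it without limit. We use the two-population method, as Tian et al. (2017) and Vinayak et al. (2019) do for binomial mixtures. We add an algorithm that magnifies small changes in the distribution of its input.

**Lemma 8** *Let $\Lambda,\nu,N$ be positive integers, and let $\beta\in[0,2\pi)$ have one of the two densities $(1\pm\cos\Lambda\nu\beta)/(2\pi)$.*

1. *The two laws of $\cos\nu\beta$ are at Wasserstein distance at least $2/(\pi\Lambda)$.*
2. *Given $\beta$, draw $N$ independent bits with mean $\sin^2(\beta/2)$. Their two marginal laws are at total variation distance at most $\exp(-\Lambda^2\nu^2/(2N))$. They coincide if $\Lambda\nu>N$.*

**Proof**
The angle $\nu\beta$ modulo $2\pi$ has density $(1\pm\cos\Lambda a)/(2\pi)$. Define a 1-Lipschitz function $\varphi$ by $\varphi'(\cos a)=\sin\Lambda a$ for $a\in[0,\pi]$. Integrating by parts, its two expectations differ by

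$$
\frac2\pi\int_0^\pi\varphi(\cos a)\cos\Lambda a\,da
=\frac2{\pi\Lambda}\int_0^\pi\sin^2(\Lambda a)\sin a\,da
=\frac2{\pi\Lambda}\Big(1+\frac1{4\Lambda^2-1}\Big).
$$

For the second claim, the probability $p_\beta(z)$ of a bit string $z$ is an even trigonometric polynomial in $\beta$, of degree at most $N$. The total variation distance is

$$
\sum_z\Big|\frac1{2\pi}\int_0^{2\pi}p_\beta(z)e^{i\Lambda\nu\beta}\,d\beta\Big|,
$$

which vanishes if $\Lambda\nu>N$. In general, shift the contour from $\beta$ to $\beta+iy$. Since

$$
|\sin((\beta+iy)/2)|^2+|\cos((\beta+iy)/2)|^2=\cosh y,
$$

the distance is at most $e^{-\Lambda\nu y}\cosh^Ny\le e^{-\Lambda\nu y+Ny^2/2}$. Take $y=\Lambda\nu/N$.

Q.E.D.

**Lemma 9** *Let $n'\ge1$ and $\nu=\max(1,\lfloor\sqrt{n'}/2\rfloor)$. There is a function $h:[0,1]\to[-2,2]$ such that $E\,h(\bar x)=\cos\nu\beta$ whenever $\bar x$ is the average of $n'$ independent bits with mean $\sin^2(\beta/2)$.*

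**Proof**
If $n'<4$, take $h(x)=1-2x$. Otherwise, let $\mathcal Bf(q)=E f(\bar x)$ for bits of mean $q$. This is the Bernstein operator, and it maps the polynomials of degree at most $\nu$ into themselves. Let $f$ be such a polynomial, with $\|f\|_\infty\le1$ on $[0,1]$.

At $q=\sin^2(\beta/2)$, the second derivative of $f$ with respect to $\beta$ is $q(1-q)f''(q)+(\tfrac12-q)f'(q)$. Bernstein's inequality bounds its modulus by $\nu^2$, and Markov's inequality for polynomials gives $|f'|\le2\nu^2$. Hence $q(1-q)|f''(q)|\le2\nu^2$.

For $0<q<1$ and $v$ between $q$ and $x$,

$$
\frac{|x-v|}{v(1-v)}\le\frac{|x-q|}{q(1-q)}.
$$

Taylor's formula with integral remainder therefore yields

$$
|\mathcal Bf(q)-f(q)|\le2\nu^2\,\frac{E(\bar x-q)^2}{q(1-q)}=\frac{2\nu^2}{n'}\le\frac12.
$$

So $\mathcal B$ has an inverse of norm at most 2 on this space. Let $h$ be the preimage of $q\mapsto\mathsf T_\nu(1-2q)$.

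Q.E.D.

**Theorem 10** *Let $K,m,M\ge2$ and $0<\tau\le1$, and use either sampling scheme of Section 2.2. There are a deterministic symmetric algorithm and a loss in $[0,1]$ with the following property. For every estimator $\widetilde G$, some population of tasks with spread at most $\tau$ gives*

$$
E\|\widetilde G-G\|_1\ge c\left[\frac\tau{\sqrt{\min(n,\log M)}}+\frac1{\sqrt M}\right].
$$

**Proof**
Examples are pairs $(x,y)\in\{0,1\}^2$, and the loss is the absolute error. Take $h$ and $\nu$ from Lemma 9, with $n'=n-m$. The algorithm predicts the constant

$$
\frac14+\frac\tau{16}h(\bar x)\in\Big[\frac18,\frac38\Big],
$$

where $\bar x$ is the mean training input. On a task with constant label, either score lies in an interval of length $\tau/4$, so its spread is at most $\tau/4$.

Let $P_\beta$ have $y=0$ and $E[x]=\sin^2(\beta/2)$. Then $\mu(P_\beta)=1/4+(\tau/16)\cos\nu\beta$. The densities of Lemma 8 define two populations with

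$$
\|G_+-G_-\|_1\ge\frac\tau{8\pi\Lambda}.
$$

Each task supplies $N=r+s\le3n'$ examples, and $\nu^2\ge n'/16\ge N/48$. The two laws of one data set are thus within $e^{-\Lambda^2/96}$ in total variation, and they are equal if $\Lambda>\sqrt{48N}$. Choose

$$
\Lambda=1+\Big\lfloor\min\big\{\sqrt{48N},\sqrt{96\log(2M)}\big\}\Big\rfloor.
$$

The two laws of all $M$ data sets are then within $1/2$ in total variation. By the triangle inequality, the two risks of $\widetilde G$ sum to at least $\|G_+-G_-\|_1/2$. This gives the first term.

For the second term, take the two degenerate tasks concentrated at $(0,0)$ and $(0,1)$. Their values of $\mu$ differ by at least $1/4$. Give the first task probability $1/2\pm1/(8\sqrt M)$. The resulting distribution functions are at distance at least $1/(16\sqrt M)$. By Pinsker's inequality, the laws of the data are within $1/2$ in total variation, so the same argument applies. The larger of the two lower bounds is at least half their sum.

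Q.E.D.

Theorems 7 and 10 establish (1). Taking $\Lambda=1+\lfloor\sqrt{48N}\rfloor$ in the proof also gives a 1-Lipschitz function of EPE for which every estimator has worst-case bias at least $c\tau/\sqrt n$. Corollary 6 with $\ell=s$ is therefore optimal for fixed $K$ as well.

## 7. Coverage of Error Bars

Let $\mathcal I=[a_-(X_0),a_+(X_0)]$ be any rule for producing error bars from the working examples. With the cross-validation score, this includes the usual interval around the K-fold estimate. Write $\operatorname{cov}(\mathcal I)=\Pr(\mu\in\mathcal I)$, where both the task and its sample are random. This is average coverage in the sense of Morris (1983). It makes no promise about a given task, so there is no conflict with Luo and Barber (2024).

For $\eta>0$, let $\mathcal I^\eta$ be the interval widened by $\eta$ on each side. With $a_{\pm,j}$ the endpoints on task $j$, define

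$$
\widehat{\operatorname{cov}}(\mathcal I)=\frac1M\sum_{j=1}^M\frac1\eta\int_0^\eta\big[H_j(a_{+,j}+x)-H_j(a_{-,j}-x)\big]\,dx.
$$

**Corollary 11** *Under the assumptions of Theorem 7, let $\varepsilon=\delta/\eta+M^{-1/4}$. With probability at least $1-2e^{-cM^{1/4}}$,*

$$
\operatorname{cov}(\mathcal I)-\varepsilon\le\widehat{\operatorname{cov}}(\mathcal I)\le\operatorname{cov}(\mathcal I^\eta)+\varepsilon.
$$

**Proof**
If $H_j$ is replaced by the true step function, the $j$-th summand lies between $1_{\mu\in\mathcal I}$ and $1_{\mu\in\mathcal I^\eta}$. By (9), this replacement changes its expectation by at most $\delta/\eta$. The summands are independent and bounded by $18M^{1/8}$, so Hoeffding's inequality gives the result.

Q.E.D.

This yields a calibration procedure. Given nested rules $\mathcal I_1\subset\dots\subset\mathcal I_B$, select the first with $\widehat{\operatorname{cov}}\ge1-\alpha+\varepsilon$ and widen it by $\eta$. Report $[0,1]$ if none qualifies. With probability at least $1-2Be^{-cM^{1/4}}$, the resulting rule has coverage at least $1-\alpha$ on a new task from $\rho$. On the same event, the selected rule is contained, before widening, in every candidate whose true coverage is at least $1-\alpha+2\varepsilon$. For fixed $K$ and $\eta=\sqrt{\delta\tau}$, both $\varepsilon$ and $\eta/\tau$ tend to zero as $n,M\to\infty$.

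For the difference score, the fixed interval $\mathcal I=[0,1/2]$ answers the other question of the introduction. It gives the fraction of tasks on which $A_1$ is at least as good as $A_2$, up to $\varepsilon$ and the fraction of near ties.

To resolve intervals of width $n^{-1/2}$, Corollary 11 needs an informative bound $\tau$. For classification, Theorem 2 gives a substitute that needs no such bound. Let $\bar S$ be the average score over $b$ new independent samples from the same task. Its root mean squared distance from $\mu$ is the standard deviation of the score divided by $\sqrt b$. We can estimate how often an error bar would cover $\bar S$ without collecting these samples.

**Corollary 12** *Suppose the score takes values in $\{0,1/n_0,\dots,1\}$ and $b=\lfloor J/4\rfloor\ge1$. Let $\widehat c$ be the average over tasks of $\sum_tw(t)\,1\{(S_{t_1}+\dots+S_{t_b})/b\in\mathcal I\}$. For every population,*

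$$
E\big|\widehat c-\Pr(\bar S\in\mathcal I)\big|\le\big(2+\log(n_0b)\big)2^{-J/2}+\frac{9^\ell}{\sqrt M}.
$$

**Proof**
View the indicator as a function of the integer $n_0\sum_iS_{t_i}$, and expand it in a Fourier series modulo $n_0b+1$. The coefficients depend only on $X_0$. Summing a geometric series bounds the coefficient of frequency $a$ by $1/(2|a|)$ for $0<|a|\le(n_0b+1)/2$. The constant coefficient is at most 1. These bounds sum to at most $2+\log(n_0b)$.

Each character is a product of functions of the individual scores, each of modulus 1. Applying Theorem 2 term by term bounds the bias. The standard deviation of $\widehat c$ is at most $9^\ell/\sqrt M$.

Q.E.D.

For the misclassification loss, $n_0\le n$. With fixed $K$ and the choice (12), the bound tends to zero when $n\to\infty$ and $\log M/(\log\log n)^2\to\infty$.

## 8. Special Cases

We first compare our rate with the one for independent errors. We then show that recovery needs both more than one vector of errors and folds that are not too small.

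### 8.1 Scores with Spread of Order $n^{-1/2}$

If a classifier ignores its training set, its errors are independent Bernoulli trials. The optimal rate is then $1/n$ for very large $M$ (Tian et al., 2017). It is $1/\sqrt{n\log M}$ when $n$ lies between $\log M$ and a small power of $M$ (Vinayak et al., 2019).

For fixed $K$, Theorem 7 gives these same rates for any algorithm with a known spread bound $\tau=O(n^{-1/2})$. This condition does not require a normal limit. It also allows the within-block and between-block covariances of Bengio and Grandvalet (2004) to be of order $1/n$, so that they contribute as much to the variance as the diagonal terms.

### 8.2 One Run of K-Fold Cross-Validation

**Proposition 13** *For every $K\ge2$ and $m\ge1$, there are a symmetric classification algorithm and two populations that give the same law to the vector of cross-validation errors, although $\|G_+-G_-\|_1\ge1/(\pi(K+1))$.*

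**Proof**
An input is a pair $(u,q)$, where $u$ is uniform on $[0,1)$ and $q$ is constant within a task. All labels are 0. The algorithm predicts 1 everywhere if the sum modulo 1 of the training values of $u$ is below the mean training value of $q$. Otherwise it predicts 0. Thus $\mu=q$.

The $K$ block sums are independent and uniform modulo 1. The training sums are their image under the integer matrix with zeros on the diagonal and ones elsewhere. This matrix is nonsingular, so it preserves the uniform law on the torus. The error vector therefore consists of $K$ independent Bernoulli$(q)$ variables, each repeated $m$ times. Apply Lemma 8 with $q=\sin^2(\beta/2)$, $\nu=1$, $N=K$ and $\Lambda=K+1$.

Q.E.D.

### 8.3 Leave-One-Out and Many Folds

With $n$ examples per task, Theorem 7 gives vanishing error when $K=o(\sqrt n)$ and $M$ is large enough. The order $\sqrt n$ cannot be raised. The moment-matching weights below follow the dual polynomial of Špalek (2008).

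**Proposition 14** *If $n\ge3$ and $K>\sqrt n$, there are a symmetric classification algorithm and two populations that give the same law to a data set of $n$ examples, although $\|G_+-G_-\|_1\ge1/120$.*

**Proof**
The assumptions imply $n':=n-m\ge\max(m^2,2)$. For every polynomial $f$ of degree at most $m$,

$$
\sum_{i=-m}^m(-1)^i\binom{2m}{m+i}\frac{f(i^2)-f(2)}{2-i^2}=0,
$$

since this is a finite difference of order $2m$ of a polynomial of lower degree. The left side defines a signed measure on $\{0,\dots,n'\}$ of total mass zero. Its mass at 0 is $\frac12\binom{2m}m$. Its total variation is at most $9\binom{2m}m$, because $\sum_{i\in\mathbb Z}|2-i^2|^{-1}\le9/2$. Normalizing its positive and negative parts gives probability vectors $a^\pm$ with the same first $m$ moments, and with $a_0^+\ge1/9$ and $a_0^-=0$.

Let $\Omega$ be a large finite set, and let $\xi_T$, $T\subseteq\Omega$, be independent standard normal variables. For each $B\subseteq\Omega$ of size $n'$, put

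$$
\Gamma(B)=\sum_{j=0}^{n'}\Big(a_j^\pm\Big/\binom{n'}j\Big)^{1/2}\sum_{T\subseteq B,\ |T|=j}\xi_T.
$$

If $|B\cap B'|=n'-i$, the covariance of $\Gamma(B)$ and $\Gamma(B')$ is

$$
\sum_ja_j^\pm\binom{n'-i}j\Big/\binom{n'}j=\sum_ja_j^\pm\binom{n'-j}i\Big/\binom{n'}i.
$$

For $i\le m$, this depends only on the first $m$ moments of $a^\pm$. The two Gaussian fields therefore have the same law on the subsets of any set of at most $n$ points.

For each $B$, independently give its members random bits, uniform subject to summing to $1_{\Gamma(B)>0}$ modulo 2. A task is one realization of all these bits. An example consists of a uniform point of $\Omega$ together with all its bits, and has label 0. If its training points are distinct and form the set $B$, the algorithm reconstructs $1_{\Gamma(B)>0}$ and predicts that constant. Otherwise it predicts 0.

Condition on the points in a data set. If $B$ is not wholly observed, its observed bits are independent fair bits, whatever the field. The wholly observed sets $B$ lie within at most $n$ points. Hence the data have the same law under both populations.

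As $|\Omega|\to\infty$, two independent training sets are disjoint and free of repetitions with probability tending to one. Their values of $\Gamma$ then have correlation $a_0^\pm$. The Gaussian orthant formula gives

$$
E_\pm[\mu^2]\to\frac14+\frac{\arcsin a_0^\pm}{2\pi}.
$$

Since $x^2/2$ is 1-Lipschitz on $[0,1]$, we obtain $\liminf\|G_+-G_-\|_1\ge1/(36\pi)>1/120$.

Q.E.D.

## 9. Conclusions

A data set holds only one independent training and test experiment of the size used in K-fold cross-validation. Its overlapping subsamples nevertheless carry, in expectation, much of the information that independent repetitions would provide. With a bounded loss and independently drawn tasks, this is enough to recover the distribution of EPE for any algorithm, and to calibrate the average coverage of error bars. For fixed $K$ and a known spread bound, we have determined the minimax rate of recovery.

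Three questions remain. Our upper and lower bounds differ in their dependence on $K$. Theorem 7 uses a bound on the spread and does not adapt to an unknown one. Finally, our lower bounds use algorithms built for the purpose, and we have run no experiments. Whether short swap chains with small weights suffice for common algorithms is open.

## References

M. Austern and W. Zhou. Asymptotics of cross-validation. arXiv:2001.11111, 2020.

S. Bates, T. Hastie, and R. Tibshirani. Cross-validation: What does it estimate and how well does it do it? *Journal of the American Statistical Association*, 119:1434–1445, 2024.

P. Bayle, A. Bayle, L. Janson, and L. Mackey. Cross-validation confidence intervals for test error. In *Advances in Neural Information Processing Systems*, 2020.

Y. Bengio and Y. Grandvalet. No unbiased estimator of the variance of K-fold cross-validation. *Journal of Machine Learning Research*, 5:1089–1105, 2004.

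J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 89:1314–1328, 1994.

G. Corani, A. Benavoli, J. Demšar, F. Mangili, and M. Zaffalon. Statistical comparison of classifiers through Bayesian hierarchical modelling. *Machine Learning*, 106:1817–1837, 2017.

J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *Journal of Multivariate Analysis*, 122:278–291, 2013.

A. Delaigle, P. Hall, and A. Meister. On deconvolution with repeated measurements. *The Annals of Statistics*, 36:665–685, 2008.

J. Demšar. Statistical comparisons of classifiers over multiple data sets. *Journal of Machine Learning Research*, 7:1–30, 2006.

B. Efron and C. Stein. The jackknife estimate of variance. *The Annals of Statistics*, 9:586–596, 1981.

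M. Fuchs, R. Hornung, R. De Bin, and A.-L. Boulesteix. A U-statistic estimator for the variance of resampling-based error estimators. arXiv:1310.8203, 2013.

G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik*, 3:147–168, 1961.

V. Koltchinskii. Estimation of smooth functionals in high-dimensional models: Bootstrap chains and Gaussian approximation. *The Annals of Statistics*, 50:2386–2415, 2022.

Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

F. Magniez, A. Nayak, J. Roland, and M. Santha. Search via quantum walk. *SIAM Journal on Computing*, 40:142–164, 2011.

C. N. Morris. Parametric empirical Bayes inference: Theory and applications. *Journal of the American Statistical Association*, 78:47–55, 1983.

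C. Nadeau and Y. Bengio. Inference for the generalization error. *Machine Learning*, 52:239–281, 2003.

N. S. O'Connell and J. L. Speiser. A theory of cross-validation variance. arXiv:2611.14463, 2026.

A. A. Sherstov. Making polynomials robust to noise. *Theory of Computing*, 9:593–615, 2013.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

L. A. Stefanski and R. J. Carroll. Deconvoluting kernel density estimators. *Statistics*, 21:169–184, 1990.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *Advances in Neural Information Processing Systems*, 2017.

R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. In *Proceedings of the International Conference on Machine Learning*, 2019.
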